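# Nesterov–Todd Newton Systems Generically Have No Closed Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hauser proved that, for a fixed barrier parameter, the Nesterov–Todd directions are the Newton directions of a single nonlinear system, which he built from an infinite series of integrals. We prove a lower bound on the complexity of every such system. Consider semidefinite programs of order $n\ge2$ with $m$ constraints, where $0<m<N=n(n+1)/2$. The eigenvalues of $XS$ supply $n$ of the $N$ equations. For almost all data, any further smooth equation, even a local one, has $\Theta(k^{N-1})$ algebraically independent derivatives of order at most $k$. No algebraic direction field allows a larger exponent. Such an equation is therefore not a finite superposition of differentially algebraic functions and smooth functions of at most $N-2$ variables. The same holds for the program that computes the least eigenvalue of a matrix of order $n\ge3$ with simple spectrum. For generic programs over any non-polyhedral symmetric cone we obtain a weaker bound on the system as a whole.

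**Key words.** Nesterov–Todd direction, Newton method, semidefinite programming, symmetric cones, target map, holonomy, differential transcendence, superposition.

**AMS subject classification.** Primary: 90C22, 90C51, 34M15. Secondary: 12H05, 26B40.

## 1 Introduction

In linear programming, the primal-dual search direction is the Newton direction for the polynomial equations $x_is_i=\mu$. Several directions for semidefinite programming also come from algebraic equations, such as $XS+SX=2\mu I$ [1] and $X^{1/2}SX^{1/2}=\mu I$ [12]. The Nesterov–Todd (N-T) direction [14] is defined by a linear system instead. Todd, Toh and Tütüncü [17] interpreted it as a Newton step for equations that are chosen anew at each iterate. Hauser [9, 11] proved that, once the data and $\mu$ are fixed, one system serves at all strictly feasible points. His construction uses a Magnus series of iterated integrals along the flux lines of the N-T field.

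It is natural to ask for a formula in place of this series. The purpose of this article is to show that for generic data there is none. The formula may depend on the data and on $\mu$ in any way, and it need only hold on some open set. It may use inverses, Cholesky factors, spectral decompositions and arbitrary smooth functions applied to the eigenvalues of symmetric matrices. For generic semidefinite programs, the only equations that can be written in this way are equations in the eigenvalues of $XS$.

The closest negative result is due to Hauser [10]. For the semidefinite and Lorentz cones, no target map arising from one of his square-root fields has the N-T operator as its Jacobian. That result concerns one class of maps and the whole Jacobian, and [9] shows that the obstruction disappears when only the direction is prescribed. Sim [16] studied the asymptotics of N-T paths at the optimal set, which do not concern Newton systems for a fixed $\mu>0$. We know of no published result that excludes even an algebraic system.

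Our method has several sources. Counting independent derivatives to exclude superpositions goes back to Hilbert and Ostrowski [15]. The use of monodromy along a special solution, and of lowest-order terms, is due to Ziglin [18], and was extended to higher variational equations in [13]. The growth of jet varieties and its behavior under specialization are tools of the Galois theory of nonlinear differential equations; see Casale [5], Casale–Weil [7] and Casale–Davy [6]. We prove the elementary versions that we need. The new ingredient is a computation of the holonomy of the N-T flow. The flow is linearizable at the center, but on the other complex branches of the scaling point the center becomes a singular point with variable exponents and resonances.

Let $\mathbb S^n$ be the space of real symmetric matrices with the trace inner product, and put
$$N=n(n+1)/2,\qquad D=N-n.$$
The *data* of a program are a subspace $L\subset\mathbb S^n$ of codimension $m$ and matrices $X_0,S_0\succ0$. The strictly feasible domain
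$$\mathcal F^\circ=\{z=(X,S):X\in X_0+L,\ S\in S_0+L^\perp,\ X,S\succ0\}$$
has dimension $N$. Fix $\mu>0$, and let $z_\mu$ be the point of $\mathcal F^\circ$ with $XS=\mu I$. The *scaling point* of $z$ is the matrix $W\succ0$ with $WSW=X$. The N-T field $\Delta=(\Delta X,\Delta S)$ is defined by
$$\Delta X+W\,\Delta S\,W=\mu S^{-1}-X,\qquad \Delta X\in L,\quad\Delta S\in L^\perp. \tag{1.1}$$
We denote its local flow by $\varphi_t$.

A *Newton component* is a smooth real function $f$ on a nonempty open subset of $\mathcal F^\circ$ such that
$$f'(z)[\Delta(z)]=-f(z). \tag{1.2}$$
A *Newton map* is an $N$-tuple $G$ of Newton components whose Jacobian is nonsingular somewhere. Put
$$p_j=\operatorname{tr}(XS-\mu I)^j,\qquad \Lambda=dp_1\wedge\dots\wedge dp_n.$$
We call $f$ *spectral* if $df\wedge\Lambda\equiv0$. Near a point where $XS$ has simple spectrum, this says that $f$ is a function of the eigenvalues $\lambda_i$ of $XS$. The functions $\lambda_i-\mu$ are Newton components there, and every Newton map has at least $D$ components that are not spectral (see Lemma 2.5).

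Hauser's system is a Newton map near $z_\mu$. Indeed, $\Delta$ is analytic and $\Delta'(z_\mu)=-\mathrm{id}$ [9, Lemma 4.6]. Poincaré's linearization theorem [2] gives an analytic chart in which $\Delta(h)=-h$. In this chart every $C^1$ solution of (1.2) near $0$ is homogeneous of degree one, hence linear.

Throughout, smooth means $C^\infty$, and a *Nash* map is one that is analytic and semialgebraic. "Almost all" refers to Lebesgue measure in local charts. We identify vectors with diagonal matrices. For differential forms, $\alpha\parallel\beta$ means that $\alpha$ and $\beta$ are linearly dependent at every point.

## 2 Prerequisites and further notation

The dimension of a subset of $\mathbb C^M$ is that of its Zariski closure. It equals the largest number of coordinates that satisfy no polynomial relation on the set. For a subset of $\mathbb R^M$ it is also the least dimension of a semialgebraic superset, so semialgebraic maps do not increase it [3, §2.8]. We write $j^kf(z)$ for the list of derivatives of $f$ of orders $0,\dots,k$ at $z$.

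**Definition 2.1.** For a smooth map $f$ on an open set $U$, let $\dim_kf$ be the dimension of $\{(z,j^kf(z)):z\in U\}$. For an analytic flow $\varphi$, let $\delta_k(z)$ be the dimension of $\{j^k\varphi_t(z):t\text{ near }0\}$.

By the chain rule, both numbers are invariant under Nash changes of coordinates.

An analytic function on a connected open set is *differentially algebraic* if it generates, with all its partial derivatives, a field of finite transcendence degree over $\mathbb R$. Algebraic, elementary and holonomic functions are examples.

**Definition 2.2.** A smooth map is a *formula of arity $j$* if it can be built from differentially algebraic functions of any number of variables and arbitrary smooth functions of at most $j$ variables by finitely many of the following operations: restriction, forming tuples, composition, local inversion, partial differentiation, and passage from a gradient $f'$ to $f$.

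**Lemma 2.3.** *A formula $f$ of arity $j$ satisfies $\dim_kf=O(k^j)$.*

*Proof.* For a differentially algebraic function $\dim_k$ is bounded. For a function of $j$ variables it is at most $j+\binom{k+j}{j}$. By the chain rule, $\dim_k(f,g)$ and $\dim_k(f\circ g)$ are at most $\dim_kf+\dim_kg$, and $\dim_kf^{-1}=\dim_kf$. Finally, $\dim_k\partial_if\le\dim_{k+1}f$ and $\dim_kf\le1+\dim_kf'$. □

The next lemma is an elementary form of the specialization principle of [6].

**Lemma 2.4.** *Let $P$ be a connected real-analytic manifold, and let $y(t,p)$ be an analytic vector function near $\{0\}\times P$. Let $\delta(p)$ be the dimension of $\{y(t,p):t\text{ near }0\}$. For each $p_0\in P$ we have $\delta(p)\ge\delta(p_0)$ for almost all $p$.*

*Proof.* Choose $\delta(p_0)$ coordinates of $y(\cdot,p_0)$ that are algebraically independent. Any finite set of monomials in them is linearly independent. Hence some maximal minor of the matrix of their Taylor coefficients at $t=0$ is nonzero at $p_0$. This minor is analytic in $p$, so it vanishes only on a null set. There are countably many finite sets of monomials. □

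We also record some standard properties of the N-T field.

**Lemma 2.5.**

*i) For invertible $R$ and $\tau>0$, the map $(X,S)\mapsto(RXR^T,\tau R^{-T}SR^{-1})$ carries the N-T field for $\mu$ to that of the transformed program for $\tau\mu$. Exchanging the primal and dual programs also preserves the field.*

*ii) We have $p_j\circ\varphi_t=e^{-jt}p_j$. Moreover, $\Lambda\ne0$ on the dense open set where $XS$ has simple spectrum.*

*iii) The scaling point $W$ is a Nash coordinate on $\mathcal F^\circ$ in which $X$, $S$ and $\Delta$ are rational.*

*Proof.* Part i) follows by substitution in (1.1).

For ii), we may assume by i) that $X=S=v$ is diagonal at the point considered. The derivative of $p_j$ in a feasible direction $(\delta X,\delta S)$ is then
$$j\operatorname{tr}\big((v^2-\mu I)^{j-1}v\,(\delta X+\delta S)\big).$$
The sum $\delta X+\delta S$ ranges over $\mathbb S^n$, and for $\Delta$ it equals $\mu v^{-1}-v$. This gives the first claim and, by Vandermonde's determinant, the nonvanishing of $\Lambda$. A first-order perturbation of $z_\mu$ produces a point with simple spectrum, and such points are dense by analyticity.

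For iii), note that $L\oplus WL^\perp W=\mathbb S^n$ when $W\succ0$. So the linear equation $X=WSW$ determines $z$ rationally from $W$. Thus $z\mapsto W$ has a rational left inverse and is an open embedding. Rationality of $\Delta$ follows from (1.1). □

Finally, we use these facts about complex linear algebraic groups [4]. Homomorphisms have closed images. Surjective homomorphisms map maximal tori onto maximal tori. All maximal tori of a group are conjugate. The logarithm of a unipotent element lies in the Lie algebra of every closed subgroup containing that element.

## 3 Lower bounds for Nesterov–Todd Newton systems

**Theorem 3.1.** *For each $n\ge2$ there is $\kappa_n>0$ with the following property. Let $0<m<N$ and $\mu>0$. For almost all data $(L,X_0,S_0)$, every Newton component $f$ that is not spectral satisfies*
$$\kappa_nk^{N-1}\le\dim_kf\le N+\binom{k+N-1}{N-1}\qquad\text{for all }k\ge1. \tag{3.1}$$

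**Theorem 3.2.** *For every $\mu>0$, the bounds (3.1) hold for all non-spectral Newton components of the following programs:*

*i) $\min\{\langle C,X\rangle:\operatorname{tr}X=1,\ X\succeq0\}$, where $n\ge3$ and $C$ has distinct eigenvalues;*

*ii) $\min\{\operatorname{tr}X:X_{11}=1,\ X\succeq0\}$, where $n=2$.*

Together with Lemma 2.3, these theorems give the following.

**Corollary 3.3.** *For the programs of Theorems 3.1 and 3.2, every Newton component that is a formula of arity $N-2$ is spectral. In particular, no Newton map is such a formula.* □

The matrix formulas mentioned in the introduction have arity one near generic points. Indeed, where multiplicities are constant, a matrix function is $\sum_i\psi(\lambda_i)P_i$ with Nash eigenvalues $\lambda_i$ and projections $P_i$.

The definitions of Section 1 extend to the cone of squares of a Euclidean Jordan algebra $V$ with the barrier $-\ln\det$. Equation (1.1) becomes $\Delta x+P(w)\Delta s=\mu s^{-1}-x$, where $P$ is the quadratic representation and $P(w)s=x$. A Newton map then has $\dim V$ components.

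**Theorem 3.4.** *Suppose that $V$ has a simple factor of rank $r\ge2$. Fix $\mu>0$ and the dimension of $L$, with $0<\dim L<\dim V$. For almost all data, every Newton map $G$ satisfies*
$$\dim_kG=\Omega\big(k^{r(r+1)/2-1}\big).$$
*In particular, $G$ is not a formula of arity one.*

The cases excluded here do have formulas. If all factors have rank one, then $xs-\mu e$ is a Newton map. If $L=\{0\}$ or $L=V$, then $\Delta$ is affine and there is an affine Newton map. Corollary 3.3 does not cover infinite series or general parameter-dependent integrals, which are what [9] uses. We leave open whether arity $N-1$ suffices.

We reduce the theorems to two properties of a program.

**(A)** There is $z\in\mathcal F^\circ$ with $\delta_k(z)\ge\kappa k^{N-1}$ for all $k\ge k_0$, where $\kappa>0$ and $k_0$ depend only on $n$.

**(B)** For $0<r<D$ there is no nonzero, pointwise decomposable $(n+r)$-form $\Pi$, with complex polynomial coefficients in $W$, such that
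$$dp_j\wedge\Pi=0\quad(1\le j\le n),\qquad\mathcal L_\Delta\Pi\parallel\Pi. \tag{3.2}$$

Here $\mathcal L$ is the Lie derivative. Property (B) says that the flow preserves no rational bundle of covectors lying strictly between the span of the $dp_j$ and the whole cotangent bundle.

**Lemma 3.5.** *If (A) and (B) hold, then every non-spectral Newton component $f$ satisfies (3.1).*

*Proof.* We work in the coordinate $W$. Some component of $\Delta$, say the first, is nonzero on a dense open set. There, (1.2) and its derivatives express $j^kf$ rationally through $W$ and the derivatives of $f$ in the other $N-1$ variables. This proves the upper bound. The same count applies to any nonzero Nash vector field.

Fix $k\ge1$. Let $\mathcal V$ be the complex Zariski closure of $\{(W,j^kf(W))\}$, with fibers $\mathcal V_W$. For a function $g$ put $g^t=e^{-t}g\circ\varphi_{-t}$. The rule
$$(W,j^kg(W))\mapsto\big(\varphi_t(W),\,j^kg^t(\varphi_t(W))\big)$$
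defines a local flow on jets. It is linear on fibers, and its generator is rational and regular over $\mathcal F^\circ$. By (1.2), $f^t=f$ locally for small $t$. So the generator, with its denominator cleared, preserves the ideal of $\mathcal V$. Hence this flow maps $\mathcal V_W$ onto $\mathcal V_{\varphi_t(W)}$.

Let $\mathcal E_W$ be the complex span of the $dp_j(W)$ and the differentials of all jets in $\mathcal V_W$. This family is constructible by Chevalley's theorem. On a nonempty Zariski-open set it therefore has constant rank $n+r$ and depends rationally on $W$. Since $f$ is not spectral, $r\ge1$. The family is invariant under the flow, by the previous paragraph and Lemma 2.5 ii). Clearing the denominators of its Plücker coordinates gives a decomposable form satisfying (3.2). By (B), $r=D$.

Let $k\ge k_0$. By (A) and Lemma 2.4, there is a point $W$ of $\mathcal F^\circ$ at which $\mathcal E_W$ has rank $N$, $\Lambda\neq0$, and $\delta_k(W)\ge\kappa k^{N-1}$. Choose complex polynomials $g=(g_1,\dots,g_D)$ whose jets at $W$ lie in $\mathcal V_W$ and for which $(p,g)$ has a nonsingular Jacobian at $W$. Then
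$$(p,g^t)\circ\varphi_t=(e^{-t}p_1,\dots,e^{-nt}p_n,e^{-t}g).$$
It follows that $j^k\varphi_t(W)$ is a rational function of $e^{-t}$ and of the $D$ points of $\mathcal V$ given by the jets of the $g_i^t$ at $\varphi_t(W)$. Hence
$$\kappa k^{N-1}\le1+D\dim_kf.$$
Since $\dim_kf\ge N$ always, a small enough $\kappa_n$ works for all $k\geq1$. □

**Lemma 3.6.** *Fix $n$, $m$ and $\mu$. If one program satisfies (A) and (B), then almost all do.*

*Proof.* The data form a connected analytic manifold. Parametrize $\mathcal F^\circ$ by $H\mapsto(X_0+\pi_LH,\,S_0+\pi_{L^\perp}H)$, where $\pi$ denotes orthogonal projection. The jets of the flow at $H=0$ are analytic in the data. For the given program we may take $(X_0,S_0)$ to be the point in (A). Lemma 2.4 then yields (A) for almost all data.

For (B), fix $r$ and a bound on the degree of $\Pi$. Expand the Plücker relations and the conditions (3.2) in Taylor series at the scaling point of $(X_0,S_0)$. This gives homogeneous polynomial equations in the coefficients of $\Pi$, depending analytically on the data. For the given program their only complex solution is zero. By the Nullstellensatz, finitely many monomial multiples of these equations span all homogeneous polynomials of some degree. This is the nonvanishing of a determinant that is analytic in the data, so it holds almost everywhere. A countable union over $r$ and the degree completes the proof. □

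For $n\ge3$, a *model program* has $\mu=1$, $X_0=S_0=I$ and
$$L^\perp=\mathbb R\,a\oplus\operatorname{span}\{e_ie_j^T+e_je_i^T:ij\in\Gamma\}. \tag{3.3}$$
Here $a$ is a diagonal matrix of norm one with distinct entries and positive trace, and $\Gamma$ is any set of edges of the complete graph on $\{1,\dots,n\}$. For $n=2$, the model program is that of Theorem 3.2 ii), with $\mu=1$ and $X_0=S_0=I$.

**Proposition 3.7.** *Every model program satisfies (A) and (B).*

We prove this in Section 4 for $n\ge3$ and in Appendix A for $n=2$.

*Proof of Theorem 3.1.* By Lemma 2.5 i) we may take $\mu=1$. The models realize every $m$ from $1$ to $D+1$, and Lemmas 3.5 and 3.6 settle these cases. Exchanging primal and dual settles $n-1\le m\le N-1$. The two ranges cover all $0<m<N$. □

*Proof of Theorem 3.2.* In case i) we may assume that $C$ is diagonal. In both cases the primal center $X_\mu$ is then diagonal. Apply Lemma 2.5 i) with $R=X_\mu^{-1/2}$ and $\tau=1/\mu$. In case i), the space $L^\perp$ becomes $\mathbb RX_\mu$, and $X_\mu=\mu(C-yI)^{-1}$ has distinct positive entries. In case ii), the space $L^\perp$ is unchanged. Both programs become models, and Lemma 3.5 applies. □

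*Proof of Theorem 3.4.* Rescale so that $\mu=1$. By the classification of simple Euclidean Jordan algebras [8], the given factor contains a subalgebra $V_0\cong\mathbb S^r$ with the same unit $e_0$. Choose $x_0=s_0=e$ and $L=L_0\oplus L_1$ of the required dimension, where $L_0\subset V_0$ comes from a model program or its dual, and $L_1\subset V_0^\perp$.

At a point $(X+e-e_0,\,S+e-e_0)$, the N-T direction of the smaller program solves the N-T equations of the larger one. These points therefore form an invariant affine slice. By (A), $\delta_k=\Omega(k^{r(r+1)/2-1})$ at one of them. Apply Lemma 2.4 first to the data and then to the starting point. For almost all data, the same bound holds at almost all feasible points.

Choose such a point $z$ where $G'$ is nonsingular. Near $z$ we have $\varphi_t=G^{-1}\circ(e^{-t}G)$, so $\delta_k(z)\le1+\dim_kG$. □

## 4 Holonomy analysis of the Nesterov–Todd flow

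Fix a model program with $n\ge3$. We continue its diagonal flux lines into the complex domain and study how the neighboring flux lines return along closed loops.

Let $v$ be an invertible diagonal matrix, let $g\in GL_n(\mathbb C)$, and write
$$X=gvg^T,\qquad S=g^{-T}vg^{-1},\qquad W=gg^T.$$
Then $WSW=X$, and $XS=gv^2g^{-1}$ has the eigenvalues $\lambda_i=v_i^2$. Let $\mathcal M$ be the set of pairs $(v,g)$ for which $X-I$ and $S-I$ lie in the complexifications of $L$ and $L^\perp$. A point of $\mathcal M$ with diagonal $g$ is *regular* if the diagonal entries $x_i,s_i$ of $X,S$ satisfy
$$\sum_ia_i^2x_i/s_i\ne0. \tag{4.1}$$

**Lemma 4.1.** *Near a regular point, $v$ and the entries $\xi_{ij}=g_{ij}$, $i<j$, are coordinates on $\mathcal M$. With $v^2=I+\rho c$, where $c$ is constant and $\rho=e^{-t}$, the N-T flow lifts to*
$$\frac{dg}{d\rho}=gU,\qquad U_{ij}=\frac{(g^{-1}X_\rho g^{-T}-g^TS_\rho g)_{ij}}{2(v_i+v_j)}, \tag{4.2}$$
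*where $X_\rho\in L$ and $S_\rho\in L^\perp$ are the unique, holomorphic solutions of*
$$X_\rho+WS_\rho W=gcv^{-1}g^T. \tag{4.3}$$

*Proof.* Differentiate the $N$ constraints with respect to the entries $g_{ij}$, $i\ge j$. To first order, an off-diagonal entry changes only $X_{ij}$ and $S_{ij}$, each with a nonzero coefficient, and exactly one of these is constrained. A diagonal variation in the kernel has $\delta s=ya$, $\delta x_i=-x_i\delta s_i/s_i$ and $\langle a,\delta x\rangle=0$, so it vanishes by (4.1). The implicit function theorem gives the coordinates. Since $W_{ii}^2=x_i/s_i$, the same calculation shows that (4.3) is nonsingular.

For symmetric $U$ we have
$$g^{-1}\frac{dX}{d\rho}g^{-T}=\tfrac12cv^{-1}+Uv+vU,\qquad g^T\frac{dS}{d\rho}g=\tfrac12cv^{-1}-Uv-vU.$$
By (4.2) and (4.3), $dX/d\rho=X_\rho$ and $dS/d\rho=S_\rho$. Multiplying (4.3) by $-\rho$ gives (1.1). □

Near a real diagonal point with $v,g\succ0$ and distinct $\lambda_i$, the pair $(v,g)$ is a Nash function of $(X,S)$, obtained by diagonalizing $W^{1/2}SW^{1/2}$. So $(\lambda,\xi)$ are Nash coordinates on $\mathcal F^\circ$ there.

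The set $\xi=0$ is invariant under (4.2). On it,
$$s_i=1+ya_i,\qquad x_i=\lambda_i/s_i,\qquad\sum_ia_i\lambda_i/s_i=\operatorname{tr}a. \tag{4.4}$$

**Lemma 4.2.** *There are a convex open set $B\subset\mathbb C$ containing $[-1,1]$ and a ball about $\mathbf 1=(1,\dots,1)$ in $\mathbb C^n$ with the following properties. For $c$ in the ball, the points $-1/c_i$ lie in $B$. The diagonal solution with $\lambda=\mathbf 1+\rho c$ continues through regular points along every path in $B$ that avoids them. The functions $x_i,s_i$ are single-valued. The pair $(v,g)$ returns to its initial value along every loop with winding number zero about each $-1/c_i$.*

*Proof.* Number the indices so that $a_1>0$ is the largest entry of $a$. For $\lambda=\tau\mathbf 1$ with $0<\tau\le2$, the central path solves (4.4). The derivative of the last equation with respect to $y$ is $-\sum a_i^2x_i/s_i<0$. As $\tau\to0$ we have $\sum a_i/s_i\to\infty$, which forces $y\to-1/a_1$. Rewrite the equation as
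$$s_1\Big(\operatorname{tr}a-\sum_{i>1}a_i\lambda_i/s_i\Big)=a_1\lambda_1.$$
In this form the implicit function theorem applies also at $\lambda=0$, $y=-1/a_1$.

Thus $y$ is holomorphic in $\lambda$ near the segment $\{\tau\mathbf 1:0\le\tau\le2\}$. The functions $s_1/\lambda_1$, $s_2,\dots,s_n$ and $s_1\sum a_i^2x_i/s_i$ are holomorphic and nonzero there. Choose $B$ and the ball so that $\mathbf 1+\rho c$ stays in this neighborhood and $-1/c_i\in B$. The last claim follows from $v_i^2=\lambda_i$ and $g_{ii}^2=v_i/s_i$. □

Shrink the ball so that $\operatorname{Re}c_i>0$ and $\langle a,c\rangle:=\sum a_ic_i\ne0$ on it. Let $\mathcal C$ be the connected set of its points with distinct entries. For $c\in\mathcal C$ we have
$$\frac1{v_i+v_j}=\frac{v_i-v_j}{(c_i-c_j)\rho}\qquad(i\neq j).$$
So the only further singularity of (4.2) in $B$ is at $\rho=0$, and it is at most a simple pole.

Consider loops in $B\setminus\{0,-1/c_1,\dots,-1/c_n\}$ that are based at $\rho=1$ and have winding number zero about each $-1/c_i$. Integrating (4.2) along such a loop gives a germ $\xi\mapsto h(\xi)$ fixing $0$, called its *holonomy*. As $c$ moves in $\mathcal C$, the loop can be deformed so as to avoid the moving punctures. The Taylor coefficients of $h$ are therefore holomorphic on the universal cover of $\mathcal C$.

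Conjugation by a diagonal sign matrix $\sigma$ preserves the program and sends $\xi_{ij}$ to $\sigma_i\sigma_j\xi_{ij}$. Transport along any path commutes with these maps, and we call such germs *equivariant*. With the convention $\xi_{ji}=\xi_{ij}$, an equivariant germ has the form
$$h(\xi)_{ij}=\chi_{ij}\xi_{ij}+\sum_{l\ne i,j}u_{ijl}\,\xi_{il}\xi_{lj}+O(|\xi|^3).$$
Under composition of germs, the matrices
$$M_{ijl}(h)=\begin{pmatrix}\chi_{ij}&u_{ijl}\\0&\chi_{il}\chi_{lj}\end{pmatrix}$$
are multiplied.

For $F\subset\{1,\dots,n\}$, choose a path from $1$ to a point near $0$ along which exactly the roots $v_i$ with $i\in F$ change sign. Let $h_F$ be the holonomy of the loop that follows this path, circles $0$ once, and returns by the same path. An edge is *cut* if exactly one of its ends lies in $F$.

Let $J=\pi_L-\pi_{L^\perp}$. It multiplies the off-diagonal entry $ij$ by a sign $\varepsilon_{ij}$, and it maps $c$ to $b=c-2\langle a,c\rangle a$. Put
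$$\theta_{ij}=\varepsilon_{ij}\frac{b_i-b_j}{c_i-c_j}=\varepsilon_{ij}\Big(1-2\langle a,c\rangle\frac{a_i-a_j}{c_i-c_j}\Big). \tag{4.5}$$

**Lemma 4.3.**

*i) The multiplier $\chi_{ij}$ of $h_F$ is $\exp(2\pi\mathrm i\,\theta_{ij})$ if $ij$ is cut, and $1$ otherwise.*

*ii) If $i,j,l$ are distinct and $\theta_{ij}=\theta_{il}=\theta\ne\pm1$, then $M_{ijl}(h_{\{i\}})$ is not diagonalizable.*

*Proof.* Both claims are invariant under equivariant conjugation, so it suffices to treat the small circle about $0$. At $\rho=0$, the matrix $v=\sigma$ has entries $-1$ on $F$ and $1$ elsewhere, and the diagonal solution $g_0$ satisfies $g_0^2=\sigma$.

Nearby points of the fiber $\rho=0$ have $XS=I$. Since $(I,I)$ is a nonsingular feasible solution of $XS+SX=2I$, they have $X=S=I$. Hence $g=Og_0$, where $O=e^Z$ and $Z$ is complex and skew-symmetric. The change of coordinates from $\xi$ to $Z$ is equivariant, and we use the same change on nearby fibers.

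Let a prime denote $\rho\,d/d\rho$. This is a holomorphic vector field, tangent to the fiber $\rho=0$. On that fiber $O'=O\Omega$ with $\Omega$ skew-symmetric. By (4.2), $\Omega$ is supported on the cut edges and vanishes at $Z=0$.

Write $X=I+\rho P$ and $S=I+\rho Q$ with holomorphic $P\in L$ and $Q\in L^\perp$. Then $X_\rho=P+P'$ and $S_\rho=Q+Q'$. On the fiber $\rho=0$, the identity $XS=I+\rho gcg^{-1}$ gives $P+Q=OcO^T$. Therefore
$$X_\rho-S_\rho=J\big(O(c+[\Omega,c])O^T\big).$$
On the same fiber, (4.3) reads $O^TX_\rho O+\sigma O^TS_\rho O\sigma=c$. Its cut entries say that
$$O^TJ\big(O(c+[\Omega,c])O^T\big)O$$
vanishes on the cut edges. Up to terms of order three in $Z$, this matrix is
$$\begin{aligned}
&b+J[\Omega+Z,c]-[Z,b]\\
&\quad+J\big[Z,[\Omega+\tfrac12Z,c]\big]-\big[Z,J[\Omega+Z,c]\big]+\tfrac12\big[Z,[Z,b]\big].
\end{aligned}\tag{4.6}$$
The linear terms give $\Omega_{ij}=(\theta_{ij}-1)Z_{ij}+O(|Z|^2)$ on cut edges. Also
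$$Z'=\Omega+\tfrac12[Z,\Omega]+O(|Z|^3). \tag{4.7}$$
The linearized equation for $Z_{ij}$ thus has exponent $\theta_{ij}-1$ at $\rho=0$ if $ij$ is cut, and exponent $0$ otherwise. This proves i).

For ii), let $F=\{i\}$, $\alpha=c_l-c_i$ and $\beta=c_j-c_l$. Then $b_l-b_i=\varepsilon_{il}\theta\alpha$ and $b_j-b_i=\varepsilon_{ij}\theta(\alpha+\beta)$. In the entry $ij$, the three terms in the second line of (4.6) contribute the following coefficients of $Z_{il}Z_{lj}$:
$$\varepsilon_{ij}\big(\tfrac12\beta-(\theta-\tfrac12)\alpha\big),\qquad
\varepsilon_{il}\theta\alpha-\varepsilon_{lj}\beta,\qquad
\tfrac12\varepsilon_{ij}\theta(\alpha+\beta)-\varepsilon_{il}\theta\alpha.$$
The first line contributes $\varepsilon_{ij}(\alpha+\beta)$ times the coefficient of this monomial in $\Omega_{ij}$. That coefficient is therefore
$$-\frac{1+\theta}2+\frac{\theta\alpha+\varepsilon_{ij}\varepsilon_{lj}\beta}{\alpha+\beta}.$$
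The bracket in (4.7) adds $-(\theta-1)/2$. So at $\rho=0$, the coefficient of $Z_{il}Z_{lj}$ in $Z'_{ij}$ is
$$(\varepsilon_{ij}\varepsilon_{lj}-\theta)\,\frac{c_j-c_l}{c_j-c_i}\ne0. \tag{4.8}$$

Let $\psi(\rho)$ be this coefficient for small $\rho$, and let $\eta_e(\rho)$ be a nonzero solution of the linearized equation for the edge $e$. The exponents of $\eta_{il}\eta_{lj}$ and $\eta_{ij}$ agree. Hence their quotient is holomorphic and nonzero at $0$, and the diagonal entries of $M_{ijl}$ are equal. By variation of constants, the off-diagonal entry is a nonzero multiple of
$$\oint\psi\,\frac{\eta_{il}\eta_{lj}}{\eta_{ij}}\,\frac{d\rho}\rho.$$
This integral is nonzero by (4.8). □

**Lemma 4.4.** *For almost all $c$ in some open ball of $\mathcal C\cap\mathbb R^n$, all $\theta_{ij}$ are irrational, and each edge $ij$ has holonomies $\hat h_{ij}$ and $q_{ij}$ with these properties:*

*i) $\hat h_{ij}$ has multiplier $\exp(4\pi\mathrm i\,\theta_{ij})$ on $ij$ and multiplier $1$ on all other edges;*

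*ii) $q_{ij}$ has all multipliers equal to $1$, and $u_{ijl}\ne0$ for every $l\ne i,j$.*

*The statements about multipliers hold identically in $c$.*

*Proof.* Put $\hat h_{ij}=h_{\{i\}}h_{\{j\}}h_{\{i,j\}}^{-1}$, and let $q_{ij}$ be the commutator of $h_{\{i\}}$ and $\hat h_{ij}$. Their multipliers follow from Lemma 4.3 i).

Fix $l$. We look for $c\in\mathcal C$ with $\langle a,c\rangle=\operatorname{tr}a$ and $\theta_{ij}=\theta_{il}=\theta$, where $\theta$ is a large irrational number. By (4.5) this requires
$$c_j-c_i=\frac{2(a_j-a_i)\operatorname{tr}a}{1-\varepsilon_{ij}\theta},\qquad
c_l-c_i=\frac{2(a_l-a_i)\operatorname{tr}a}{1-\varepsilon_{il}\theta}.$$
These numbers are small and nonzero, and they coincide for at most one $\theta$. Choose the remaining differences small, so that all entries of $c$ are distinct. Since $\operatorname{tr}a\ne0$, the normalization then determines a vector $c\in\mathcal C$.

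Over this $c$, the matrix $M_{ijl}(h_{\{i\}})$ is not diagonalizable, while $M_{ijl}(\hat h_{ij})$ has distinct eigenvalues. They do not commute, so $u_{ijl}(q_{ij})\ne0$. This coefficient is thus a nonzero holomorphic function on the universal cover of $\mathcal C$. On any lift of a real ball it vanishes only on a null set. Finally, each $\theta_{ij}$ is a nonconstant analytic function, so it is irrational almost everywhere. □

We call the vectors $c$ of Lemma 4.4 *good*.

**Lemma 4.5.** *The model program satisfies (A).*

*Proof.* Let $c^0$ be good, and let $z^0$ be the diagonal point with $\lambda=\mathbf 1+c^0$. Restrict $c$ to the hyperplane $\langle a,c\rangle=\langle a,c^0\rangle$. The differences $c_j-c_1$ are coordinates on it. By (4.5), so are
$$\zeta_j=\theta_{1j}(c)-\theta_{1j}(c^0),\qquad 2\le j\le n,$$
near $c^0$. Hence $(\rho,\zeta,\xi)$ are Nash coordinates near $z^0$.

Let $\mathcal G$ be the algebraic group of invertible equivariant $k$-jets at the origin of the form $(\xi,\zeta)\mapsto(h(\xi,\zeta),\zeta)$, where $k\geq2$. Let $\mathcal H\subset\mathcal G$ be the Zariski closure of the holonomy jets, and let $\mathfrak h$ be its Lie algebra. Polynomial relations among the Taylor coefficients of the flow persist under continuation in $\rho$. Therefore
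$$\delta_k(z^0)\ge\dim\mathcal H=\dim\mathfrak h.$$

The group $\mathcal G$ is the semidirect product of the diagonal torus $T=(\mathbb C^*)^D$ and a unipotent group. Since the $\theta_{ij}(c^0)$ are irrational, the linear parts of the $\hat h_{ij}$ generate a Zariski-dense subgroup of $T$. So $\mathcal H$ maps onto $T$ and contains a conjugate of $T$. Conjugation in $\mathcal G$ preserves properties i) and ii) of Lemma 4.4. We may thus assume that $T\subset\mathcal H$. Then $\mathfrak h$ contains the $T$-weight components of each of its elements.

Write $\partial_e=\partial/\partial\xi_e$ and $E_e=\xi_e\partial_e$. A field of weight $w\in\mathbb Z^D$ has the form $\xi^w\sum_e\eta_e(\zeta)E_e$. A *unit* will mean a power series in $\zeta$ with nonzero constant term. Functions of $\zeta$ behave as scalars in all brackets.

Multiply $\hat h_{1j}$ by the element of $T$ that makes it unipotent, take the logarithm, and extract the component of weight zero. This gives
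$$\zeta_jE_{1j}\in\mathfrak h. \tag{4.9}$$
For every triangle with edges $e,e',e''$, a weight component of $\log q_e$ is a unit times $\xi_{e'}\xi_{e''}\partial_e$. Bracketing the fields for $e'$ and $e''$ shows that $\mathfrak h$ contains a unit times $\xi_e^2(E_{e'}-E_{e''})$. For a constant combination $\eta$ of the Euler fields, with coefficient $\eta_e$ at $E_e$,
$$\big[\xi_e^2(E_{e'}-E_{e''}),\,\xi^w\eta\big]
=\xi_e^2\xi^w\big((w_{e'}-w_{e''})\eta-2\eta_e(E_{e'}-E_{e''})\big). \tag{4.10}$$

Start from $\xi_{13}\xi_{23}\partial_{12}=\xi^{w^0}E_{12}$, and use (4.10) to raise exponents in steps of two, in the following order.

1. Raise $w_{1l}$ and $w_{2l}$ for $l\ge3$, using the triangle $12l$. The factor $w_{e'}-w_{e''}$ is nonzero, because $w_{12}=-1$ and all other exponents are nonnegative.
2. Raise $w_{ll'}$ for $3\le l<l'$, using the triangle $1ll'$. The factor is nonzero if $w_{1l}\ne w_{1l'}$. Up to this point $\eta$ remains a multiple of $E_{12}$.
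3. Raise $w_{12}$, using the triangle $123$. Each step multiplies $\eta_{12}$ by $w_{13}-w_{23}$.

Finally, bracketing with (4.9) multiplies the field by $w_{1j}\zeta_j$. Note that $w_{12}$ is odd.

Now take $\alpha\in\mathbb N_0^D$ and $\beta\in\mathbb N_0^{n-1}$, and put $w=w^0+2\alpha$. Suppose that $0,w_{13},\dots,w_{1n}$ are distinct and that $w_{13}\ne w_{23}$. We have shown that $\mathfrak h$ contains the $k$-jet of a unit times $\zeta^\beta\xi^w\eta$ for some constant $\eta\ne0$. The jets with $2+2|\alpha|+|\beta|\le k$ have linearly independent lowest terms. The excluded $\alpha$ lie on finitely many hyperplanes, and $D+n-1=N-1$. Hence
$$\dim\mathfrak h\ge\frac{k^{N-1}}{2^D(N-1)!}-O(k^{N-2}),$$
where the implied constant depends only on $n$. □

**Lemma 4.6.** *The model program satisfies (B).*

*Proof.* Suppose that a form $\Pi$ as in (B) exists. In the coordinates $(\lambda,\xi)$ we can write
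$$\Pi=d\lambda_1\wedge\dots\wedge d\lambda_n\wedge\Psi,$$
where $\Psi$ is a nonzero decomposable $r$-form in the $d\xi_e$. Fix a good $c$ such that $\Psi$ does not vanish identically on the fiber $\lambda=\mathbf 1+c$, and restrict $\Psi$ to this fiber.

By (3.2), $\varphi_t^*\Pi\parallel\Pi$ for small $t$. Since $\Pi$ is polynomial in $W=gg^T$, this relation continues along our loops. So $h^*\Psi\parallel\Psi$ for every holonomy $h$.

Let $\Psi_0$ be the lowest nonzero homogeneous part of $\Psi$ in $\xi$. It is again decomposable. Taking lowest terms shows that the linear part $\chi$ of every holonomy satisfies $\chi^*\Psi_0\parallel\Psi_0$. By Zariski density, this holds for all $\chi\in T$. On a dense open set, $\Psi_0$ therefore defines a $T$-invariant bundle of covectors. Such a bundle has the form
$$\Big\{\sum_e\beta_e\,d\xi_e/\xi_e:\beta\in R\Big\} \tag{4.11}$$
for a fixed subspace $R\subset\mathbb C^D$ of dimension $r$.

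Write $q_e=\mathrm{id}+Y+O(|\xi|^3)$, where $Y$ is a quadratic vector field. The lowest terms of the relation $(q_e^*\Psi-\Psi)\parallel\Psi$ give $\mathcal L_Y\Psi_0\parallel\Psi_0$. Thus $Y$ preserves (4.11). By $T$-invariance, so do its weight components. These are nonzero multiples of the fields $\xi^wE_e$, where $w=1_{e'}+1_{e''}-1_e$ and $e,e',e''$ form a triangle.

The Lie derivative along $\xi^wE_e$ of the form in (4.11) with coefficient vector $\beta$ is $\beta_e\,d(\xi^w)$. So if some $\beta\in R$ has $\beta_e\ne0$, then $R$ contains $1_{e'}+1_{e''}-1_e$ for every triangle on $e$. We have $R\ne0$, and any two edges are joined by a chain of triangles. Hence $R$ contains all these vectors. Two of them from the same triangle add up to twice a unit vector, and every unit vector arises in this way. So $R=\mathbb C^D$, which contradicts $r<D$. □

This proves Proposition 3.7 for $n\ge3$.

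## A Proof of Proposition 3.7 for $n=2$

Since $D=1$, property (B) is vacuous. To prove (A) we use a flux line at infinity.

Feasible points have $X_{11}=1$ and $S=\operatorname{diag}(s,1)$. Comparing the trace and determinant of $XS$ gives
$$X_{22}=\lambda_1+\lambda_2-s,\qquad X_{12}^2=(\lambda_1-s)(s-\lambda_2)/s.$$
So $(\lambda_1,\lambda_2,s)$, with $\lambda_1>s>\lambda_2>1$, are Nash coordinates on an open subset of $\mathcal F^\circ$ where $X_{12}>0$. Define $\rho>0$ and $b>1$ by
$$\rho^2=(\lambda_1-1)(\lambda_2-1),\qquad2b\rho=\lambda_1+\lambda_2-2.$$
Along the flow, $b$ is constant and $\dot\rho=-\rho$. Put $\nu=\sqrt{\lambda_1\lambda_2}=\sqrt{1+2b\rho+\rho^2}$.

The matrix $A=S^{1/2}XS^{1/2}$ has $A_{11}=s$, and by the Cayley–Hamilton theorem
$$A^{1/2}=\frac{A+\nu I}{\sqrt{2(1+b\rho+\nu)}}.$$
Moreover $W_{11}=(A^{1/2})_{11}/s$. The $(1,1)$ entry of (1.1) is $W_{11}^2\dot s=1/s-1$, which becomes
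$$ds=\frac{s(s-1)}{(s+\nu)^2}\,\omega,\qquad\omega=2(1+b\rho+\nu)\frac{d\rho}\rho. \tag{A.1}$$

With $u=1/s$ this reads $du=-u^2(1-u)(1+\nu u)^{-2}\omega$. The vector field therefore extends analytically to the connected manifold $\{\rho>0,\ b>1,\ 1+\nu u>0\}$, in which $u=0$ is invariant. By Lemma 2.4 it suffices to bound $\delta_k$ at the point $(\rho,b,u)=(1,2,0)$. Put $\zeta=b-2$. As in Lemma 4.5, $\delta_k$ is at least the dimension of the Lie algebra $\mathfrak h$ of the Zariski closure of the holonomy $k$-jets in $(u,\zeta)$.

The coefficient of $\omega$ in (A.1) is $1-(1+2\nu)/s+O(s^{-2})$. So along a loop on which $\nu$ returns to its initial value, the holonomy is tangent to the identity at $u=0$, and its formal logarithm is
$$\Big(\oint\omega-\frac1s\oint(1+2\nu)\,\omega+O(s^{-2})\Big)\partial_s.$$

We use a small and a large circle about $\rho=0$, both reached from $1$ along the positive axis. For the small circle, $\nu(0)=1$. The large circle encloses both branch points of $\nu$, and on it
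$$\nu=\rho+b+\frac{1-b^2}{2\rho}+O(\rho^{-2}).$$
Evaluate the integrals by residues, and divide the logarithms by $8\pi\mathrm i$ and $4\pi\mathrm i$ respectively. We find that $\mathfrak h$ contains the jets of
$$\begin{aligned}
Y_0&=\big(1-3s^{-1}+O(s^{-2})\big)\partial_s,\\
Y_1&=(1+b)Y_0+\big((b^3-b)s^{-1}+O(s^{-2})\big)\partial_s.
\end{aligned}$$
Consequently
$$[Y_0,Y_1]=\big(-(b^3-b)s^{-2}+O(s^{-3})\big)\partial_s,\qquad
Y:=Y_1-3Y_0=\big(\zeta+O(s^{-1})\big)\partial_s.$$

Bracketing with a field $(\gamma(\zeta)+O(s^{-1}))\partial_s$ turns a leading term $s^{-j}\partial_s$ into $-j\gamma s^{-j-1}\partial_s$. Also $s^{-j}\partial_s=-u^{j+2}\partial_u$. Hence, for $\alpha,\beta\ge0$, the lowest term in $u$ of $(\operatorname{ad}Y_0)^\alpha(\operatorname{ad}Y)^\beta[Y_0,Y_1]$ is a nonzero constant times
$$(b^3-b)\,\zeta^\beta u^{4+\alpha+\beta}\partial_u.$$
The factor $b^3-b$ is nonzero at $\zeta=0$. Order monomials first by the power of $u$ and then by the power of $\zeta$. The fields with $4+\alpha+2\beta\le k$ then have distinct lowest monomials of degree at most $k$, so their $k$-jets are linearly independent. Therefore $\delta_k\ge k^2/4-O(k)$. Since $N=3$, this is (A). □
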